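# The exact price of finite-sample FDR control in Bayesian linear models

Claude

*Autonomous unpublished manuscript*

## Abstract

A variable selection procedure should control the false discovery rate (FDR) when its working model is wrong, and should be powerful when that model is right. Ahn, Lin and Mei conjectured that, in the Bayesian linear model with $d$ isotropic Gaussian covariates and $n\asymp d$ samples, finite-sample Model-X validity costs only $o(1)$ in power relative to the Bayes oracle.

We prove, for almost every noise level, that this cost vanishes, and we determine its size. For a broad class of bounded priors it is governed by the Christoffel function of the nonnull effect distribution at the origin, at degree $\log d/(2\log\log d)$. If the effects have a positive continuous density on an interval around zero, the cost is asymptotic to an explicit constant times $\log\log d/\log d$. For a positive density on an interval away from zero, it is $\exp\{-(G+o(1))\log d/\log\log d\}$ with explicit $G$. For Gaussian effects it has order $(\log d)^{-1/2}$. The lower bounds hold for every procedure that is valid on linear models. They are matched by a procedure that controls the FDR at every sample size, for every law of the response given the covariates.

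## 1 Introduction

High dimensional variable selection has two goals: making few false discoveries and making many true ones. The first is usually required under weak assumptions. The second is pursued with a detailed working model.

Model-X methods address the first goal. When the covariate distribution is known, knockoffs and conditional randomization tests give finite-sample guarantees for an arbitrary response [CFJL18, LKJR22]. Bayesian methods address the second. Thresholding posterior null probabilities is optimal when the model and the prior are correct [SC07, HR21].

Ahn, Lin and Mei [ALM22] combined the two approaches in procedures called PoPCe and PoEdCe. They conjectured that these procedures attain the Bayes-optimal power asymptotically. That conjecture does not say how fast the loss vanishes, or whether any loss is necessary. We therefore ask:

> *Exactly how much power must be given up to control the FDR from finite samples, and which procedure gives up no more?*

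We answer this question with matching upper and lower bounds. For every bounded prior with an absolutely continuous component, the unavoidable loss is $d^{1-o(1)}$ true discoveries.

### 1.1 Model setup

We observe $n$ i.i.d. samples $(x_i,y_i)\in\mathbb R^d\times\mathbb R$ from a law $P$, and write $\mathcal D=(X,Y)$. The columns of $X$ are $\mathbf x_1,\dots,\mathbf x_d$. Let $\mathcal M$ be the set of all $P$ with covariate law $N(0,I_d/n)$.

Variable $j$ is *null* if it is independent of the response given the other covariates. The null set is $\mathcal H_0$, and $d_0=|\mathcal H_0|$. A procedure is a possibly randomized rejection set $T=T(\mathcal D)\subseteq[d]$, and
$$\mathrm{FDR}(T,P)=\mathbb E_P\frac{|T\cap\mathcal H_0|}{|T|\vee1}.$$

Power is measured in the following model.

**Assumption 1 (Bayesian linear model).** $Y=X\beta+\varepsilon$, where $X,\beta,\varepsilon$ are independent, the entries of $X$ are i.i.d. $N(0,1/n)$, and $\varepsilon\sim N(0,\sigma^2I_n)$ with $\sigma>0$. The $\beta_j$ are i.i.d. from a sub-Gaussian prior
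$$\Pi=\pi_0\delta_0+\pi_1\Pi_\star,\qquad \pi_0=1-\pi_1\in(0,1),\qquad \Pi_\star(\{0\})=0 .$$
Finally, $d\to\infty$ and $n=\delta d+O(\sqrt d)$ with $\delta>0$.

We call $\Pi_\star$ the *slab*. Given $\beta$, a sample has law $P_\beta\in\mathcal M$, with null set $\{j:\beta_j=0\}$. Put
$$\mathrm{BFDR}(T)=\mathbb E_\beta\,\mathrm{FDR}(T,P_\beta),\qquad \mathrm{mTPR}(T)=\frac{\mathbb E|T\setminus\mathcal H_0|}{\pi_1d}.$$

### 1.2 Frequentist optimality and Bayesian optimality

Fix $\alpha\in(0,\pi_0)$. The two optimal powers considered in [ALM22] are
$$\mathrm{Pow}_B=\sup\{\mathrm{mTPR}(T):\mathrm{BFDR}(T)\le\alpha\},$$
$$\mathrm{Pow}_F=\sup\Big\{\mathrm{mTPR}(T):\sup_{P\in\mathcal M}\mathrm{FDR}(T,P)\le\alpha\Big\}.$$

**Definition 1.** The *price of finite-sample FDR control* is $\Delta_d=\mathrm{Pow}_B-\mathrm{Pow}_F\ge0$.

Conjecture 2 of [ALM22] predicts that $\Delta_d\to0$.

### 1.3 Summary of contributions and paper outline

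- **The Bayesian limit, at a polynomial rate.** Section 3.2 proves the limit of the local false discovery rates conjectured in [ALM22]. It also identifies $\mathrm{Pow}_B$ up to $O(d^{-c})$.

- **A converse for frequentist procedures.** A valid procedure must guard against priors that have more nulls than $\Pi$ but cannot be distinguished from it. Section 3.3 turns this into a bound on power.

- **Validity with no assumption on the number of nulls.** PoPCe and PoEdCe use $\pi_0d$ in place of $d_0$. With $\pi_0$ a fixed input, the proof of [ALM22, Theorem 1] gives $\mathrm{FDR}\le\alpha d_0/(\pi_0d)$, so it covers laws with $d_0\le\pi_0d$. Our procedure checks the number of nulls from the data and is valid on all of $\mathcal M$ (Theorem 1).

- **The exact price.** Theorem 2, our main result, gives matching bounds on $\Delta_d$. Corollary 1 evaluates them, and Theorem 3 treats the Gaussian slab.

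**Scope.** The power results use the true prior and exact posterior means. We make no claim about their computation. For finitely supported slabs we prove a polynomial upper bound but do not find the exponent. For the Gaussian slab we find the order but not the constant.

### 1.4 Notations and conventions

Constants $C,c>0$ may change from line to line. They depend only on the parameters in Assumption 1, on $\alpha$, and on $\eta$ where it appears. Bounds containing them hold for all large $d$. We write $\varphi_v$ for the $N(0,v)$ density and set $\mathrm{sign}(0)=1$. For a polynomial $p$, $\|p\|_1$ is the sum of the absolute values of its coefficients.

## 2 Other related works

The closest work is [ALM22]. The problem, the optimality criteria and the distilled posterior mean statistic come from there. Wang and Janson [WJ22] compute the limiting power of Model-X methods for particular statistics. Lee and Ren [LR24] improve the e-BH procedure of [WR22] by conditional calibration. For the independent two-group model, Nie and Wu [NW23] show that optimal FDR control requires convexifying the tradeoff curve by randomization; see also [HR21]. We use the same device. To our knowledge, no earlier work determines the order of $\Delta_d$.

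The limiting mutual information of the linear model was established in [RP19, BM19, BKM+19], and we use it as an input. Sáenz and Sur [SS26] characterize posterior marginals under strongly log-concave priors, which exclude an atom at zero. Our analysis follows the cavity method [Tal11]. A related calculation is sketched in [ALM22], with the necessary overlap concentration left open. We prove that concentration by averaging over the noise level, as in [EM22], and by a pathwise I-MMSE identity, as in [VW12].

Fourier estimators of the null proportion are due to Jin and Cai [JC07, CJ10]. Carpentier and Verzelen [CV21] study sparsity testing within the linear model. Moment matching for Gaussian mixtures is standard [WY20], and the link between Christoffel functions and maximal atoms is classical [Akh65]. The reduction to a sequence model in Appendix D uses the noise splitting found in [FGSW23].

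## 3 Statistical limits of Bayesian and frequentist procedures

### 3.1 The scalar model

Let $\beta_0\sim\Pi$ and $Z\sim N(0,1)$ be independent. Let $\mathrm{MI}(v)$ and $\mathrm{mmse}(v)$ be the mutual information and minimum mean squared error of the channel $\beta_0+\sqrt vZ$. Both are smooth in $v>0$. Define the potential
$$\phi_s(v)=\mathrm{MI}(v)+\frac\delta2\Big(\log(sv)+\frac1{sv}-1\Big).$$
By the I-MMSE formula [GSV05],
$$\phi_s'(v)=\frac{\delta}{2v^2}\Big(v-\frac1s-\frac{\mathrm{mmse}(v)}{\delta}\Big).\tag{1}$$

We use the replica formula ([BKM+19, Theorem 1 and Corollary 2], for the linear channel; see also [BM19, Theorem 3]). For a prior with finite third moment and noise variance $1/s$, it states that
$$\frac1d I(\beta;Y\mid X)\longrightarrow i(s):=\min_{v>0}\phi_s(v).\tag{2}$$

**Assumption 2 (Regularity).** At $s_0=\sigma^{-2}$, the potential has a unique global minimizer $\tau_\star^2$, and $\phi_{s_0}''(\tau_\star^2)>0$.

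Other local minima are allowed. Define the scalar local false discovery rate
$$\mathcal P(z)=\mathbb P(\beta_0=0\mid\beta_0+\tau_\star Z=z),\qquad \Phi=\mathcal P(\beta_0+\tau_\star Z).$$
Let $t(r)$ be the $r$-quantile of $\Phi$, and put
$$f(r)=\int_0^rt(x)\,dx,\qquad a(r)=f(r)/r,\qquad t(0)=a(0)=0 .$$
The scalar test that rejects when $\Phi\le t(r)$ has false discovery proportion $a(r)$ and power $(r-f(r))/\pi_1$. Since the FDR is an expectation, the threshold may be randomized. We set
$$\Gamma(x)=\max\Big\{\frac{\mathbb E[R-f(R)]}{\pi_1}:\ R\text{ random in }[0,1],\ \mathbb E\,a(R)\le x\Big\}.\tag{3}$$

**Lemma 1.**

(a) Given $\Pi$ and $\delta$, Assumption 2 holds for Lebesgue-almost every $\sigma$.

(b) $\mathbb P(\Phi\in I)\le C|I|^c$ for every interval $I$.

(c) The maximum in (3) is attained. The function $\Gamma$ is concave, $\Gamma(0)=0$, and $\Gamma$ has a positive derivative at every point of $(0,\pi_0)$.

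Parts (b) and (c) hold with any positive number in place of $\tau_\star$.

### 3.2 The limiting power in the Bayesian linear model

Let $P_j=\mathbb P(\beta_j=0\mid\mathcal D)$. Let $\hat\beta_{-j}$ be the posterior mean computed from $(Y,X_{-j})$ in the model with column $j$ deleted. Define
$$\hat\varepsilon_{-j}=Y-X_{-j}\hat\beta_{-j},\qquad z_j=\tau_\star\sqrt n\,\Big\langle\mathbf x_j,\frac{\hat\varepsilon_{-j}}{\|\hat\varepsilon_{-j}\|}\Big\rangle .\tag{4}$$
Here and below, the direction of a zero vector means a fixed unit vector. The statistic $z_j$ is a normalized form of the PoEdCe statistic.

**Proposition 1 (Limit of the local false discovery rates).** Let Assumptions 1 and 2 hold. Let $(U_j)$ be either $(P_j)$ or $(\mathcal P(z_j))$. Then, uniformly in $t$ and in Borel sets $A$,
$$\mathbb E\Big|\frac1d\#\{j:\beta_j\in A,\ U_j\le t\}-\mathbb P(\beta_0\in A,\ \Phi\le t)\Big|\le Cd^{-c}.$$

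This proves, with a rate, the part of [ALM22, Conjecture 1] that concerns thresholding $P_j$ at a fixed level.

**Proposition 2 (Bayes-optimal power).** Under Assumptions 1 and 2, every procedure satisfies
$$\mathrm{mTPR}(T)\le\Gamma(\alpha)+\Gamma'(\alpha)\big(\mathrm{BFDR}(T)-\alpha\big)+Cd^{-c}.\tag{5}$$
Moreover, $|\mathrm{Pow}_B-\Gamma(\alpha)|\le Cd^{-c}$.

### 3.3 A stricter limit for frequentist procedures

Put $\varsigma=\sigma/(2+\delta^{-1/2})$.

**Proposition 3 (Converse).** Let Assumptions 1 and 2 hold. Let $\Pi'$ be any prior, possibly depending on $d$, with $\pi_0':=\Pi'(\{0\})\ge\pi_0$. Put $\chi^2=\chi^2(\Pi'*\varphi_{\varsigma^2}\,\|\,\Pi*\varphi_{\varsigma^2})$. If $\mathrm{FDR}(T,P_\beta)\le\alpha$ for all $\beta\in\mathbb R^d$, then
$$\mathrm{mTPR}(T)\le\Gamma(\alpha)-\alpha\Gamma'(\alpha)\Big(1-\frac{\pi_0}{\pi_0'}\Big)+C\sqrt{d\chi^2}+Cd^{-c}.$$

## 4 Achieving the optimal power with frequentist FDR control

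### 4.1 Building blocks

**Distilled tests and e-BH.** For $\alpha'\in(0,\pi_0)$ and $\theta\in(0,1)$, define the procedure $T_{\alpha',\theta}$ as follows.

1. Independently of the data, draw $R$ from a law that attains $\Gamma(\alpha')$ in (3).
2. Form $\hat S=\{j:\mathcal P(z_j)\le t(R)\}$.
3. Reject $\hat S$ if $|\hat S|\ge(1-\theta)Rd$. Otherwise reject nothing.

This is e-BH with two-valued e-values, as in PoEdCe, but with a random threshold.

**Lemma 2.** For all $n,d$ and $P\in\mathcal M$,
$$\mathrm{FDR}(T_{\alpha',\theta},P)\le\frac{d_0}{\pi_0d}\cdot\frac{\alpha'}{1-\theta}.$$
Under Assumptions 1 and 2, $\mathrm{mTPR}(T_{\alpha',\theta})\ge\Gamma(\alpha')-Cd^{-c}/\theta$.

Thus the loss would be polynomially small if $d_0$ were known. The remaining task is to bound $d_0$ from above without a model for the response.

**Certificates for the number of nulls.** A *certificate* is a function
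$$q(x)=\int e^{\mathrm i\omega x}\rho(d\omega)\qquad\text{with }q\ge0\text{ on }\mathbb R\text{ and }q(0)=1,$$
where $\rho$ is a compactly supported complex measure. Put
$$\gamma=\sqrt{2/\pi}\,\big(\sigma^2+(d/n)\mathbb E\beta_0^2\big)^{-1/2},\qquad S_j=\sum_{i=1}^nx_{ij}\,\mathrm{sign}(y_i).$$
Define
$$\hat\pi=\mathrm{Re}\int e^{\omega^2/(2\gamma^2)}\,\frac1d\sum_{j=1}^de^{\mathrm i\omega S_j/\gamma}\,\rho(d\omega),$$
$$e_\rho=\frac2{\sqrt{n\wedge d}}\int\Big(1+\frac{|\omega|}\gamma\Big)^3e^{\omega^2/(2\gamma^2)}\,|\rho|(d\omega).$$

**Lemma 3.** For any $n,d$ and $P\in\mathcal M$, let $\pi(P)=d^{-1}\sum_jq(\mathbb E_PS_j/\gamma)$. Then
$$\pi(P)\ge d_0/d,\qquad \mathbb E_P\big(\hat\pi-\pi(P)\big)^2\le e_\rho^2 .$$

### 4.2 The certified PoEdCe procedure

**Algorithm 1.** The inputs are the level $\alpha$, a working model $(\Pi,\sigma,\tau_\star)$, a certificate $q$, and a tolerance $\theta\in(0,1)$.

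1. *Calibrate.* Compute
$$\bar q=\int q\,d\Pi,\qquad \pi_+=\bar q+\theta+\frac{e_\rho}{\sqrt\alpha},\qquad \alpha'=\alpha(1-\theta)\frac{\pi_0}{\pi_+}.$$
2. *Certify.* If $\hat\pi>\bar q+\theta$, reject nothing.
3. *Test.* Otherwise return $T_{\alpha',\theta}$.

We denote the output by $T_\star$. Step 2 is a level-$\alpha$ test of the hypothesis $d_0>\pi_+d$. Since $\bar q=\pi_0+\pi_1\int q\,d\Pi_\star$, a good certificate is small on the slab and has small $e_\rho$.

### 4.3 Frequentist validity and statistical optimality

**Theorem 1 (Frequentist FDR control).** For all $n,d$, all inputs and all $P\in\mathcal M$, we have $\mathrm{FDR}(T_\star,P)\le\alpha$.

The power loss is proportional to the positive constant
$$\kappa=\alpha\,\Gamma'(\alpha)\,\frac{\pi_1}{\pi_0}.$$

**Proposition 4 (Power).** Let Assumptions 1 and 2 hold. Let $q=q_d$ be certificates with $\int q\,d\Pi_\star\to0$ and $e_\rho\le d^{-c_1}$ for some $c_1>0$. Take $\theta=d^{-c_2}$ with $c_2>0$ small enough. Then
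$$\mathrm{Pow}_B-\mathrm{mTPR}(T_\star)\le(\kappa+o(1))\int q\,d\Pi_\star+Cd^{-c_2}.$$

Propositions 3 and 4 meet at the Christoffel function of the slab. Define
$$\lambda_k=\min\Big\{\int p^2\,d\Pi_\star:\ p\text{ a real polynomial},\ \deg p\le k,\ p(0)=1\Big\},\qquad k_d=\frac{\log d}{2\log\log d}.$$

**Theorem 2 (The price of finite-sample FDR control).** Let Assumptions 1 and 2 hold, and let $\Pi_\star$ have compact support. Suppose that either $0\notin\operatorname{supp}\Pi_\star$ or $\Pi_\star$ has a nonzero absolutely continuous part. For every $\eta\in(0,1)$ there is $c>0$ such that, for all large $d$,
$$(1-\eta)\,\kappa\,\lambda_{\lceil(1+\eta)k_d\rceil}-d^{-c}\ \le\ \Delta_d\ \le\ (1+\eta)\,\kappa\,\lambda_{\lfloor(1-\eta)k_d\rfloor}+d^{-c}.$$
Algorithm 1, with the certificate (14) below, achieves the upper bound. The lower bound holds even if FDR control is required only over the linear models $\{P_\beta:\beta\in\mathbb R^d\}$.

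Informally, the data determine about $2k_d$ moments of the prior. The quantity $\lambda_{k_d}$ is the largest atom at zero compatible with that many moments of the slab.

**Corollary 1.** In the setting of Theorem 2, the following hold.

(a) Suppose $\Pi_\star$ has a density $w$ on $[b_-,b_+]$, where $b_-<0<b_+$, and $w$ is positive and continuous in the interior. Then
$$\mathrm{Pow}_F=\Gamma(\alpha)-\Big(2\pi\kappa\,w(0)\sqrt{|b_-|\,b_+}+o(1)\Big)\frac{\log\log d}{\log d}.$$

(b) Suppose $\Pi_\star$ has a density on $[b_-,b_+]$, where $0<b_-<b_+$, and the density is bounded away from zero there. Then
$$\Delta_d=\exp\Big\{-(G+o(1))\frac{\log d}{\log\log d}\Big\},\qquad G=\log\frac{\sqrt{b_+}+\sqrt{b_-}}{\sqrt{b_+}-\sqrt{b_-}}.$$

(c) If $\Pi_\star$ has a nonzero absolutely continuous part, then $\Delta_d=d^{-o(1)}$. If $\Pi_\star$ has finite support, then $\Delta_d\le d^{-c}$.

Algorithm 1 attains the asymptotics in (a) and (b) when $\eta\to0$ slowly enough.

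For example, the uniform slab on $[-1,1]$ gives $\Delta_d\sim\pi\kappa\log\log d/\log d$. In case (a), validity for every response law costs no more, to leading order, than validity for linear models with known noise variance.

An unbounded slab can have a larger price.

**Theorem 3 (Gaussian slab).** Let Assumptions 1 and 2 hold with $\Pi_\star=N(0,v)$. Then
$$c(\log d)^{-1/2}\le\Delta_d\le C(\log d)^{-1/2},$$
and Algorithm 1 achieves the upper bound.

## 5 Conclusion and discussion

For the priors considered here, finite-sample FDR control has vanishing cost, as predicted in [ALM22]. For continuous slabs the cost vanishes more slowly than any power of $d$. Its leading term comes entirely from having to certify the number of nulls.

The exponent for finitely supported slabs and the constant for the Gaussian slab remain open. So do the behavior at noise levels excluded by Assumption 2 and the second-order cost of an unknown prior. Finally, Algorithm 1, like PoEdCe, may reject nothing when the working model is wrong.

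## Appendix A. Proof of Lemma 1

**(a)** The function $i$ in (2) is a limit of concave functions, so it is differentiable off a countable set. At a point of differentiability, every minimizer $v$ satisfies
$$i'(s)=\partial_s\phi_s(v)=\frac\delta2\Big(\frac1s-\frac1{s^2v}\Big).\tag{6}$$
This determines $v$. By (1), a degenerate minimizer makes $1/s$ a critical value of $v\mapsto v-\mathrm{mmse}(v)/\delta$. The critical values have measure zero by Sard's theorem.

**(b)** We have $\mathcal P=\pi_0/(\pi_0+\pi_1\Lambda)$, where
$$\Lambda(z)=\int e^{(2bz-b^2)/(2\tau_\star^2)}\,\Pi_\star(db).$$
For $K\ge1$ and $|z|\le K$, we have $\Lambda(z)\le e^{CK^2}$ and $\Lambda''(z)\ge e^{-CK^2}$.

By the first bound, the condition $\mathcal P(z)\in I$ confines $\Lambda(z)$ to an interval of length $|I|e^{CK^2}$. By the second, the set of such $z\in[-K,K]$ has measure at most $|I|^{1/2}e^{CK^2}$. The variable $\beta_0+\tau_\star Z$ is sub-Gaussian with bounded density, so
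$$\mathbb P(\Phi\in I)\le|I|^{1/2}e^{CK^2}+Ce^{-cK^2}.$$
For small $|I|$, take $K^2$ to be a small multiple of $\log(1/|I|)$.

**(c)** The function $\mathcal P$ is continuous with infimum zero, so the support of $\Phi$ is an interval starting at zero. By (b), $\Phi$ has no atoms. Hence $t$ is continuous and strictly increasing. The maximum in (3) is then attained, by weak compactness.

The map $a$ is a bijection from $[0,1]$ to $[0,\pi_0]$, with $a'=(t-a)/r>0$ in the interior. Define $\Psi$ by $\Psi(a(r))=(r-f(r))/\pi_1$. It is increasing, and differentiable in the interior. On $[0,\pi_0]$, $\Gamma$ is its least concave majorant.

At each interior point, $\Gamma$ either touches $\Psi$ or is locally affine. In both cases it is differentiable. Power one forces $R=1$, so $\Gamma(x)<1=\Gamma(\pi_0)$ for $x<\pi_0$. Concavity now gives $\Gamma'>0$. ∎

## Appendix B. Proof of Proposition 1

We vary the noise variance $1/s$, with $s\in[s_0/2,2s_0]$. For $m\in\{d-2,d-1,d\}$, consider the model with $m$ columns:
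$$u=\sum_{j\le m}\mathbf x_j\beta_j,\qquad V_s=su+W_s,\qquad Y=V_s/s=u+\varepsilon .$$
Here $W$ is a standard Brownian motion in $\mathbb R^n$. Let $\hat u_s$ and $\Sigma_s$ be the mean and covariance of $u$ given $(X,V_s)$. Put
$$I_m(s)=I(\beta;V_s\mid X),\qquad M_m(s)=\frac1n\mathbb E\|u-\hat u_s\|^2\le C .$$

Given $X$, the variable $V_s$ is sufficient for the path up to time $s$, so $\hat u_s$ is a martingale. We use the standard identities [GSV05, PP09]
$$I_m'=\frac n2M_m,\qquad M_m'=-\frac1n\mathbb E\|\Sigma_s\|_F^2,\qquad \mathbb E\|\hat u_{s'}-\hat u_s\|^2=n\big(M_m(s)-M_m(s')\big)\quad(s'\ge s).\tag{7}$$

Let $h=d^{-1/4}$. For $\tau$ in a fixed compact subset of $(0,\infty)$, put $Q=1/(s^2\tau^2)$ and
$$\zeta=\zeta(s,\tau)=M_d(s-h)-M_d(s+2h)+h+\big|M_d(s)+Q-1/s\big| .$$
Note that $h\le\zeta\le C$. We first bound all errors in terms of $\zeta$, and then show that $\zeta(s_0,\tau_\star)\le Cd^{-c}$.

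### B.1 Overlap concentration

**Lemma 4.** Let $m\in\{d-2,d-1\}$. Let $\varepsilon^1,\varepsilon^2$ be conditionally independent posterior draws of $\varepsilon$. Put $\hat\varepsilon=Y-\hat u_s$ and $\bar\varepsilon=\sqrt{nQ}\,\hat\varepsilon/\|\hat\varepsilon\|$. Then
$$\mathbb E\big|\langle\varepsilon^1,\varepsilon^2\rangle/n-Q\big|+\mathbb E\big|\langle\varepsilon^1,\bar\varepsilon\rangle/n-Q\big|\le C\sqrt\zeta .$$

*Proof.* **Step 1: removing columns.** By the chain rule and independence of the coefficients,
$$0\le I_d-I_m\le\frac s2\,\mathbb E\Big\|\sum_{j>m}\mathbf x_j\beta_j\Big\|^2\le C.$$
Compare increments of $I_m$ and $I_d$ over $[s-h,s]$ and over $[s+h,s+2h]$. This gives
$$M_m(s)\le M_d(s-h)+\frac C{nh},\qquad M_m(s+h)\ge M_d(s+2h)-\frac C{nh}.$$
Therefore
$$|M_m(s')-M_d(s)|\le C\zeta\qquad\text{for all }s'\in[s,s+h].\tag{8}$$

**Step 2: the posterior covariance.** By (7), some $s'\in[s,s+h]$ has $\mathbb E\|\Sigma_{s'}\|_F^2\le Cn/h$. The law of total covariance, (7) and (8) give
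$$\mathbb E\|\Sigma_s\|_F\le\mathbb E\|\Sigma_{s'}\|_F+\mathbb E\|\hat u_{s'}-\hat u_s\|^2\le Cn\zeta .\tag{9}$$

**Step 3: the information density.** With $u'=\sum_{j\le m}\mathbf x_j\beta_j'$, define
$$\iota_s=-\log\int\exp\Big(-\frac s2\|u-u'\|^2-\langle W_s,u-u'\rangle\Big)\Pi^{\otimes m}(d\beta').$$
We claim that $\mathrm{Var}(\iota_s)\le Cn$. Apply the Efron–Stein inequality to the independent blocks $W_s$ and $(\mathbf x_j,\beta_j)$, $j\le m$. Since $\nabla_{W_s}\iota_s=u-\hat u_s$, the Gaussian Poincaré inequality bounds the contribution of $W_s$ by $Cn$.

For block $j$, let $\iota_s^{(j)}$ be the same quantity with column $j$ deleted, and put $D_j=\iota_s-\iota_s^{(j)}$. It suffices to show that $\mathbb ED_j^2\le C$. We have
$$e^{-D_j}=\frac{p(V_s\mid X)}{p(V_s\mid X,\beta_j)}=\mathbb E_{W'}\!\int\exp\Big(-(\beta_j-b)\langle\mathbf x_j,W'\rangle-\frac s2(\beta_j-b)^2\|\mathbf x_j\|^2\Big)\Pi(db),$$
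where $W'$ is a posterior draw of $W_s$ in the deleted model.

The first expression has mean one, so the negative part of $D_j$ has bounded second moment. By Jensen's inequality, the second gives
$$D_j\le\int\Big((\beta_j-b)\langle\mathbf x_j,\mathbb E_{W'}W'\rangle+\frac s2(\beta_j-b)^2\|\mathbf x_j\|^2\Big)\Pi(db).$$
The vector $\mathbb E_{W'}W'$ is independent of $(\mathbf x_j,\beta_j)$ and has mean squared norm at most $sn$. So the right side has bounded second moment, which proves the claim.

**Step 4: the residual norm.** Itô's formula gives
$$\iota_{s+h}-\iota_s=\int_s^{s+h}\langle u-\hat u_{s'},dW_{s'}\rangle+\frac12\int_s^{s+h}\|u-\hat u_{s'}\|^2\,ds' .$$
The stochastic integral has variance at most $Cnh$. By Step 3, the average $(nh)^{-1}\int_s^{s+h}\|u-\hat u_{s'}\|^2ds'$ has standard deviation at most $C/(h\sqrt n)\le C\zeta$. By (8), its mean is within $C\zeta$ of $M_d(s)$.

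By (7), (8) and Cauchy–Schwarz, replacing $\hat u_{s'}$ by $\hat u_s$ changes this average by at most $C\sqrt\zeta$ in $L^1$. Hence
$$\mathbb E\big|\|u-\hat u_s\|^2/n-M_d(s)\big|\le C\sqrt\zeta.$$
Conditioning on $(X,V_s)$ gives the same bound for $\operatorname{tr}\Sigma_s/n$. Since $\|\hat\varepsilon\|^2=\mathbb E[\|\varepsilon\|^2\mid X,V_s]-\operatorname{tr}\Sigma_s$, we obtain
$$\mathbb E\big|\|\hat\varepsilon\|^2/n-Q\big|\le C\sqrt\zeta .\tag{10}$$

**Step 5: the overlaps.** Condition on $(X,V_s)$. The variable $\langle\varepsilon^1,\varepsilon^2\rangle$ has mean $\|\hat\varepsilon\|^2$ and variance at most $\|\Sigma_s\|_F^2+2\|\hat\varepsilon\|^2\|\Sigma_s\|_F$. The variable $\langle\varepsilon^1,\bar\varepsilon\rangle$ has mean $\sqrt{nQ}\,\|\hat\varepsilon\|$ and variance at most $nQ\|\Sigma_s\|_F$.

By (9) and Cauchy–Schwarz, both conditional standard deviations have expectation at most $Cn\sqrt\zeta$. The conditional means are controlled by (10). ∎

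### B.2 Comparison with the scalar experiment

Let $J$ be $\{1\}$ or $\{1,2\}$. In the $d$-column model with noise variance $1/s$, let $\mathbb P_b$ be the law of $\mathcal D$ given $\beta_J=b$. Define $z^J=(z_j^J)_{j\in J}$ as in (4), using $\tau$ in place of $\tau_\star$ and deleting all columns in $J$. Put
$$G_b=\exp\Big(\frac{\langle b,z^J\rangle}{\tau^2}-\frac{\|b\|^2}{2\tau^2}\Big).$$

**Lemma 5.** $\mathbb E_0\big|d\mathbb P_b/d\mathbb P_0-G_b\big|\le Ce^{C\|b\|^2}\zeta^{1/4}$.

*Proof.* Under $\mathbb P_0$, the pair $(Y,X_{-J})$ follows the model of Lemma 4. It is independent of $g=X_Jb\sim N(0,\|b\|^2I_n/n)$. Define
$$H(v)=e^{s\langle g,v\rangle-s\|g\|^2/2},\qquad K(v)=e^{s\langle g,v\rangle-s^2\|b\|^2\|v\|^2/(2n)} .$$
Write $\mathbb E'$ for the average over posterior draws. Then $d\mathbb P_b/d\mathbb P_0=\mathbb E'H(\varepsilon^1)$ and $G_b=K(\bar\varepsilon)$.

We first replace $H$ by $K$. Unconditionally, $\varepsilon^1\sim N(0,I_n/s)$ is independent of $g$, so $H=H(\varepsilon^1)$ and $K=K(\varepsilon^1)$ both have mean one. Thus
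$$\mathbb E|H-K|=2\,\mathbb E(K-H)_+\le2\,\mathbb E\big[K\,|\log(H/K)|\big].$$
Tilting by $K$ preserves the law of $\varepsilon^1$ and shifts $g$ by $s\|b\|^2\varepsilon^1/n$. Under the tilted law, both terms of
$$\log(H/K)=\frac{s^2\|b\|^2\|\varepsilon^1\|^2}{2n}-\frac{s\|g\|^2}2$$
are within $C(1+\|b\|^4)/\sqrt n$ of $s\|b\|^2/2$ in $L^1$. Hence $\mathbb E|H-K|\le C(1+\|b\|^4)/\sqrt n$.

Next let $\chi_l=\mathbf 1\{\|\varepsilon^l\|^2\le2n/s\}$. Then $\mathbb E[(1-\chi_1)K(\varepsilon^1)]=\mathbb P(\chi_1=0)\le C/n$. With $\ell=s^2\|b\|^2$, integration over $g$ gives
$$\mathbb E\big(\mathbb E'[\chi_1K(\varepsilon^1)]-K(\bar\varepsilon)\big)^2=\mathbb E\Big[\chi_1\chi_2e^{\ell\langle\varepsilon^1,\varepsilon^2\rangle/n}-2\chi_1e^{\ell\langle\varepsilon^1,\bar\varepsilon\rangle/n}+e^{\ell Q}\Big].$$
The normalized inner products are bounded on the truncation events. By Lemma 4, the right side is at most $Ce^{C\|b\|^2}\sqrt\zeta$. Taking square roots and adding the three errors proves the lemma. ∎

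The left side in Lemma 5 is also at most $2$, and $\min(2,x)\le2x^{c}$ for $c\in(0,1]$. Choosing $c$ small, we can integrate the bound against the sub-Gaussian prior. Uniformly over shifts $\|a\|\le1$, this gives
$$\mathrm{TV}\Big(\Pi^{\otimes J}(db)\,\mathbb P_{b+a}(d\mathcal D),\ \ \Pi^{\otimes J}(db)\,G_{b+a}\,\mathbb P_0(d\mathcal D)\Big)\le\bar\zeta:=C\zeta^c .\tag{11}$$

Under $\mathbb P_0$, $z^J\sim N(0,\tau^2I)$ exactly. So under the second law in (11), $z^J\sim N(b+a,\tau^2I)$ given $b$. When $a=0$, the posterior of $b$ given $\mathcal D$ under that law is the product of the scalar posteriors.

Let $F$ take values in $[-1,1]$, and put $\psi_F(z)=\mathbb E[F(\beta_0)\mid\beta_0+\tau Z=z]$. Then
$$\mathbb E\big|\mathbb E[F(\beta_j)\mid\mathcal D]-\psi_F(z_j^J)\big|\le4\bar\zeta,\qquad j\in J .\tag{12}$$
To see this, multiply $F(\beta_j)-\psi_F(z_j^J)$ by the sign of the difference in (12). The product is bounded by $2$. Its mean is the left side of (12) under the first law in (11), and zero under the second.

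### B.3 The self-consistent equation

Define $\tau_d(s)$ by
$$M_d(s)=\frac1s-\frac1{s^2\tau_d(s)^2}.$$
Comparison with the best scalar multiple of $Y$ as an estimator of $u$ shows that $1/s\le\tau_d(s)^2\le1/s+(d/n)\mathbb E\beta_0^2$.

**Lemma 6.** For $\tau=\tau_d(s)$, we have $|\tau^2-1/s-\mathrm{mmse}(\tau^2)/\delta|\le C\zeta(s,\tau)^c$.

*Proof.* We may assume that $\bar\zeta\le1$. Take $J=\{1\}$ and $z=z_1^J$, and put $N=\langle\varepsilon,\mathbf x_1\rangle$. Since $\hat u_s-u=\varepsilon-\mathbb E[\varepsilon\mid\mathcal D]$,
$$nM_d(s)=\mathbb E\langle\varepsilon,\hat u_s-u\rangle=\mathbb E\langle\varepsilon,\hat u_s\rangle=d\;\mathbb E\big[N\,\mathbb E[\beta_1\mid\mathcal D]\big].$$
The same calculation in the scalar model gives
$$\mathrm{mmse}(\tau^2)=\mathbb E\big[\tau Z\,\mathbb E[\beta_0\mid\beta_0+\tau Z]\big].$$

Let $\psi$ be the scalar posterior mean of the variable obtained by clipping $\beta_0$ to $[-L,L]$. Clipping costs at most $C/L$ in $L^2$. By (12),
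$$\big\|\mathbb E[\beta_1\mid\mathcal D]-\psi(z)\big\|_{L^2}\le C/L+CL\bar\zeta^{1/2}.$$

Replacing $Y$ by $Y+a\mathbf x_1$, with $0<a\le1$, has likelihood ratio $\exp(asN-a^2s\|\mathbf x_1\|^2/2)$. This equals $1+asN+O(a^2)$ in $L^1$. The corresponding scalar shift has likelihood ratio $1+aZ/\tau+O(a^2)$ in $L^1$. Apply (11) to $\psi(z)$ at shifts $a$ and $0$, subtract, and divide by $a$:
$$s\,\mathbb E[N\psi(z)]=\tau^{-1}\mathbb E[Z\psi(\beta_0+\tau Z)]+O(La+L\bar\zeta/a).$$

Choose $a=\bar\zeta^{1/2}$ and $L=\bar\zeta^{-1/4}$. Combining the displays gives
$$(n/d)\,sM_d(s)=\mathrm{mmse}(\tau^2)/\tau^2+O(\bar\zeta^{1/4}).$$
Now substitute $sM_d(s)=1-1/(s\tau^2)$ and $n/d=\delta+O(d^{-1/2})$. ∎

**Lemma 7.** $\zeta(s_0,\tau_\star)\le Cd^{-c}$.

*Proof.* Consider the points $s=s_0\pm3hl$ with integers $1\le l\le h^{-1/2}$. The intervals $(s-h,s+2h)$ are disjoint, and $M_d$ is monotone and bounded. So there are such points $s_-<s_0<s_+$ with
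$$\zeta(s_\pm,\tau_d(s_\pm))\le C\sqrt h,\qquad 3h\le|s_\pm-s_0|\le3\sqrt h .$$

By (1), the minimizers of $\phi_s$ stay in a compact set. The minimizer at $s_0$ is unique, so Danskin's theorem shows that $i$ is differentiable at $s_0$, with derivative (6). The concave functions $I_d/d$ converge to $i$ by (2). Hence $I_d'(s_\pm)/d\to i'(s_0)$, that is, $\tau_d(s_\pm)\to\tau_\star$.

By (1) and Assumption 2, the function $v\mapsto v-\sigma^2-\mathrm{mmse}(v)/\delta$ has a simple zero at $\tau_\star^2$. By Lemma 6, its value at $\tau_d(s_\pm)^2$ is $O(d^{-c})$. Therefore $|\tau_d(s_\pm)-\tau_\star|\le Cd^{-c}$.

It follows that both $M_d(s_\pm)$ are within $Cd^{-c}$ of $1/s_0-1/(s_0^2\tau_\star^2)$. By monotonicity, the same holds throughout $[s_-,s_+]$, which contains $[s_0-h,s_0+2h]$. ∎

### B.4 Completing the proof

Take $s=s_0$ and $\tau=\tau_\star$. Apply (12) with $F=\mathbf 1_{\{0\}}$ and both choices of $J$. By Lemma 7 and symmetry,
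$$\mathbb E\big|U_j-\mathcal P(z_j^{\{1,2\}})\big|\le Cd^{-c},\qquad j=1,2 .$$
By (11), the joint law of the two pairs $(\beta_j,\mathcal P(z_j^{\{1,2\}}))$ is within $Cd^{-c}$ in total variation of that of two independent copies of $(\beta_0,\Phi)$.

Let $E_j=\{\beta_j\in A,\ U_j\le t\}$ and $p_0=\mathbb P(\beta_0\in A,\ \Phi\le t)$. Markov's inequality and Lemma 1(b) give, uniformly in $A$ and $t$,
$$\mathbb P(E_1)=p_0+O(d^{-c}),\qquad \mathbb P(E_1\cap E_2)=p_0^2+O(d^{-c}).$$
By exchangeability, $\mathbb E(d^{-1}\sum_j\mathbf 1_{E_j}-p_0)^2\le Cd^{-c}$. ∎

## Appendix C. Proofs of Lemma 2 and Proposition 2

*Proof of Lemma 2.* The covariates are independent, so a null column $\mathbf x_j$ is independent of $(Y,X_{-j})$. Hence $z_j\sim N(0,\tau_\star^2)$, and
$$P(j\in\hat S\mid R)=\mathbb P(\Phi\le t(R)\mid\beta_0=0,R)=f(R)/\pi_0 .$$
If $R=0$, then $\hat S$ is empty. Otherwise the false discovery proportion is at most $|\hat S\cap\mathcal H_0|/((1-\theta)Rd)$. Taking expectations and using $\mathbb E\,a(R)\le\alpha'$ proves the first claim.

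For the second, condition on $R$. By Proposition 1, the expected number of nonnulls in $\hat S$ is at least $d(R-f(R)-Cd^{-c})$. Also by Proposition 1, the size check fails with probability at most $Cd^{-c}/(\theta R)$. A failure discards at most $Rd$ discoveries. Averaging over $R$ finishes the proof. ∎

*Proof of Proposition 2.* Let $\mathcal W\le1$ be the 1-Wasserstein distance between the empirical law of the $P_j$ and the law of $\Phi$. Integrating Proposition 1 over $t$ gives $\mathbb E\mathcal W\le Cd^{-c}$.

Put $r=|T|/d$ and $F=d^{-1}\sum_{j\in T}P_j$. With the convention $0/0=0$,
$$\mathrm{mTPR}(T)=\mathbb E[r-F]/\pi_1,\qquad\mathrm{BFDR}(T)=\mathbb E[F/r].$$
Since $\mathcal W$ is the $L^1$ distance between quantile functions, $F\ge f(r)-\mathcal W$.

Let $\ell(x)=\Gamma(\alpha)+\Gamma'(\alpha)(x-\alpha)$. This line is increasing, and $\ell\ge\Gamma\ge0$ on $[0,1]$. If $r>\sqrt{\mathcal W}$, then
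$$\frac{r-F}{\pi_1}\le\ell\Big(\frac{f(r)}r\Big)+\frac{\mathcal W}{\pi_1}\le\ell(F/r)+C\sqrt{\mathcal W}.$$
If $r\le\sqrt{\mathcal W}$, the outer inequality is immediate. Taking expectations proves (5), and with it the upper bound on $\mathrm{Pow}_B$.

For the lower bound, note that $\mathbb Ed_0=\pi_0d$. By Lemma 2, $T_{\alpha(1-\theta),\theta}$ has BFDR at most $\alpha$ and power at least $\Gamma(\alpha)-C\theta-Cd^{-c}/\theta$. Take $\theta=d^{-c/2}$. ∎

## Appendix D. Proof of Proposition 3

Consider the sequence model $\xi=\beta+\varsigma Z'$, where $Z'\sim N(0,I_d)$. We turn $T$ into a procedure $\tilde T$ for this model. Draw an independent $X$. If $\|X\|_{\rm op}>2+\delta^{-1/2}$, an event of probability at most $e^{-cd}$, reject nothing. Otherwise apply $T$ to $X$ and
$$Y=X\xi+(\sigma^2I_n-\varsigma^2XX^{\mathsf T})^{1/2}Z'',$$
where $Z''\sim N(0,I_n)$ is independent of everything else.

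Given $(X,\beta)$, this $Y$ has law $N(X\beta,\sigma^2I_n)$. Hence $\tilde T$ has FDR at most $\alpha$ for every $\beta$, and $\mathrm{BFDR}(T)\le\mathrm{BFDR}(\tilde T)+e^{-cd}$.

Let $g=\Pi*\varphi_{\varsigma^2}$ and $\tilde g=\Pi'*\varphi_{\varsigma^2}$. The posterior null probabilities under the two priors are $\ell(\xi_j)$ and $\tilde\ell(\xi_j)$, where $\ell=\pi_0\varphi_{\varsigma^2}/g$ and $\tilde\ell=\pi_0'\varphi_{\varsigma^2}/\tilde g$. Since $\tilde\ell\le1$,
$$\frac{\pi_0'}{\pi_0}\,\ell=\tilde\ell\,\frac{\tilde g}g\le\tilde\ell+\Big|\frac{\tilde g}g-1\Big| .$$
Therefore
$$\frac{\pi_0'}{\pi_0}\,\mathrm{BFDR}(\tilde T)\le\mathbb E_{g^{\otimes d}}\frac{\sum_{j\in\tilde T}\tilde\ell(\xi_j)}{|\tilde T|\vee1}+\mathbb E_{g^{\otimes d}}\max_j\Big|\frac{\tilde g}g(\xi_j)-1\Big| .$$

Bounding the maximum by the Euclidean norm shows that the second term is at most $\sqrt{d\chi^2}$. The first integrand lies in $[0,1]$. Changing its law to $\tilde g^{\otimes d}$ costs at most $\sqrt{d\chi^2}$, by Pinsker's inequality. After this change, the first term is the Bayesian FDR of $\tilde T$ under $\Pi'$, which is at most $\alpha$. Thus
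$$\mathrm{BFDR}(T)\le\alpha\pi_0/\pi_0'+2\sqrt{d\chi^2}+e^{-cd}.$$
Insert this into (5). ∎

## Appendix E. Proofs of Lemma 3, Theorem 1 and Proposition 4

*Proof of Lemma 3.* Put $\mu_j=\mathbb E_PS_j$. A null variable has $\mu_j=0$. Since $q\ge0$ and $q(0)=1$, the first claim follows.

Let $\hat\varphi(\omega)=d^{-1}\sum_je^{\mathrm i\omega S_j}$. By Minkowski's inequality, the second claim follows from
$$\Big\|\hat\varphi(\omega)-\frac1d\sum_je^{\mathrm i\omega\mu_j-\omega^2/2}\Big\|_{L^2(P)}\le\frac{2(1+|\omega|)^3}{\sqrt{n\wedge d}} .\tag{13}$$

*Bias.* Let $\xi_j=x_{1j}\,\mathrm{sign}(y_1)$ and $m_j=\mathbb E\xi_j=\mu_j/n$. The variables $\sqrt n\,x_{1j}$ are orthonormal, so Bessel's inequality gives $\sum_jnm_j^2\le1$. Also, $\mathbb E\xi_j^2=1/n$ and $\mathbb E|\xi_j|^3\le1.6\,n^{-3/2}$.

A $N(m_j,1/n)$ variable has second moment $1/n+m_j^2$ and third absolute moment at most $10.4\,n^{-3/2}$. Expanding both characteristic functions to second order gives
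$$\big|\mathbb Ee^{\mathrm i\omega\xi_j}-e^{\mathrm i\omega m_j-\omega^2/(2n)}\big|\le\omega^2m_j^2/2+2|\omega|^3n^{-3/2}.$$
Both numbers have modulus at most one, so their $n$-th powers differ by at most $n$ times this bound. Averaging over $j$, the bias in (13) is at most $\omega^2/(2d)+2|\omega|^3/\sqrt n$.

*Variance.* Let $S_j^{(l)}$ and $\hat\varphi^{(l)}$ be computed without sample $l$. Then
$$\hat\varphi-\hat\varphi^{(l)}=\frac{\mathrm i\omega\,\mathrm{sign}(y_l)}d\sum_je^{\mathrm i\omega S_j^{(l)}}x_{lj}+\mathrm{Rem},\qquad|\mathrm{Rem}|\le\frac{\omega^2\|x_l\|^2}{2d}.$$
The modulus of the first term does not involve $y_l$, and $x_l$ is independent of the $S_j^{(l)}$. So that term has $L^2$ norm $|\omega|/\sqrt{nd}$. The remainder has $L^2$ norm at most $\omega^2/n$.

By Efron–Stein, the standard deviation of $\hat\varphi(\omega)$ is at most $|\omega|/\sqrt d+\omega^2/\sqrt n$. Adding the bias proves (13). ∎

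*Proof of Theorem 1.* Suppose first that $d_0\le\pi_+d$. The set $T_\star$ is either $T_{\alpha',\theta}$ or empty, so Lemma 2 gives
$$\mathrm{FDR}(T_\star,P)\le\frac{\pi_+\alpha'}{\pi_0(1-\theta)}=\alpha .$$

Suppose instead that $d_0>\pi_+d$. Then $\pi(P)>\pi_+$, so any rejection requires $\hat\pi<\pi(P)-e_\rho/\sqrt\alpha$. By Lemma 3 and Markov's inequality, this has probability at most $\alpha$. ∎

*Proof of Proposition 4.* Under $P_\beta$, Gaussian regression gives
$$\mathbb ES_j=\gamma_\beta\beta_j,\qquad\gamma_\beta=\sqrt{2/\pi}\,\big(\sigma^2+\|\beta\|^2/n\big)^{-1/2}.$$
We have $\mathbb E(\gamma_\beta/\gamma-1)^2\le C/d$. Hence
$$\mathbb E|\pi(P_\beta)-\bar q|\le C\big(\|q'\|_\infty+\|q\|_\infty\big)/\sqrt d\le Ce_\rho .$$
Together with Lemma 3, this shows that certification fails with probability at most $Ce_\rho/\theta$. By Lemma 2,
$$\mathrm{mTPR}(T_\star)\ge\Gamma(\alpha')-C(d^{-c}+e_\rho)/\theta .$$

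For small $c_2$, the last term is at most $C\theta$, and
$$0\le\alpha-\alpha'\le\alpha\frac{\pi_1}{\pi_0}\int q\,d\Pi_\star+C\theta\longrightarrow0 .$$
The result follows from differentiability of $\Gamma$ at $\alpha$ and Proposition 2. ∎

## Appendix F. Proofs of Theorem 2 and Corollary 1

Let $\operatorname{supp}\Pi_\star\subseteq[-B,B]$. The polynomials $(1-x^2/B^2)^{\lfloor k/2\rfloor}$ show that $\lambda_k\to0$.

### F.1 The lower bound

Put $k=\lceil(1+\eta)k_d\rceil$, $L=B\sqrt{2/\eta}$ and $\lambda=(1-\eta/2)\lambda_k$. We construct a probability measure on $[-L,L]$ that has mass at least $\lambda$ at zero and the same first $2k$ moments as $\Pi_\star$.

By the Markov–Lukács theorem, every polynomial $F$ of degree at most $2k$ that is nonnegative on $[-L,L]$ has the form
$$F=p_1^2+(L^2-x^2)p_2^2,\qquad\deg p_1,\deg p_2\le k .$$
It follows that
$$\int F\,d\Pi_\star\ge\lambda_kp_1(0)^2+(L^2-B^2)\lambda_kp_2(0)^2\ge\lambda F(0).$$

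So $F\mapsto\int F\,d\Pi_\star-\lambda F(0)$ is a positive functional on a subspace of $C[-L,L]$ that contains the constants. By the Riesz extension and representation theorems, it is integration against a nonnegative measure $\nu_0$. The measure $\nu=\nu_0+\lambda\delta_0$ has the required properties.

Take $\Pi'=\pi_0\delta_0+\pi_1\nu$. We have $\Pi*\varphi_{\varsigma^2}\ge\pi_0\varphi_{\varsigma^2}$. Expanding in Hermite polynomials gives
$$\chi^2\le\frac1{\pi_0}\sum_{l>2k}\frac{\big(\int x^l\,d(\nu-\Pi_\star)\big)^2}{\varsigma^{2l}\,l!}\le\frac{C^k}{(2k)!}=d^{-1-\eta+o(1)} .$$
Also, $\pi_0'\ge\pi_0+\pi_1\lambda$. Hence $1-\pi_0/\pi_0'\ge(1-\eta)\pi_1\lambda_k/\pi_0$ for large $d$. Propositions 2 and 3 give the lower bound.

### F.2 The upper bound

Put $k=\lfloor(1-\eta)k_d\rfloor$. Then
$$k^k=d^{(1-\eta)/2+o(1)},\qquad C^k=d^{o(1)} .$$

**Step 1: a minimizer with $\|p\|_1\le C^k$.** Suppose first that $|x|\ge b>0$ on the support. Write a minimizer for $\lambda_k$ as $p(x)=\prod_l(1-x/x_l)$. A factor with $|x_l|<b/2$ has modulus at least one on the support. Deleting all such factors leaves a real minimizer with $\|p\|_1\le(1+2/b)^k$.

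Suppose instead that $\Pi_\star$ has a nonzero absolutely continuous part. Its density is at least $c$ on some set $E$ of positive Lebesgue measure. For any polynomial $p$, we have $|p|\le C\|p\|_{L^2(\Pi_\star)}$ on a subset $E'\subseteq E$ with $|E'|\ge|E|/2$.

For $\deg p\le k$, the Remez inequality [BE95] states that
$$\sup_{[-B,B]}|p|\le(8B/|E'|)^k\sup_{E'}|p|.$$
Expanding $p$ in Chebyshev polynomials then gives $\|p\|_1\le C^k\|p\|_{L^2(\Pi_\star)}$. For a minimizer, $\|p\|_{L^2(\Pi_\star)}^2=\lambda_k\le1$.

**Step 2: the certificate.** Let $\omega_0=k^{-1/2}$, and expand
$$p\big(\arcsin(y)/\omega_0\big)=\sum_{l\ge0}g_ly^l .$$
The Taylor coefficients of $\arcsin$ are nonnegative and sum to $\pi/2$. Therefore
$$A:=\sum_l|g_l|\le\|p\|_1\Big(\frac\pi{2\omega_0}\Big)^k\le C^kk^{k/2}.$$
Define
$$q(x)=\Big(\sum_{l=0}^{2k}g_l\sin^l(\omega_0x)\Big)^2 .\tag{14}$$
This is a nonnegative trigonometric polynomial with $q(0)=1$. Its measure $\rho$ has total variation at most $A^2$ and is supported in $|\omega|\le4\sqrt k$. Thus
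$$e_\rho\le Cd^{-1/2}A^2k^{3/2}e^{8k/\gamma^2}\le d^{-1/2}C^kk^k=d^{-\eta/2+o(1)} .$$

**Step 3: its integral.** For large $d$ we have $\omega_0B<1$. On $[-B,B]$, the sum inside the square in (14) then differs from $p(x)$ by at most
$$A(\omega_0B)^{2k}\le C^kk^{-k/2}\le d^{-c}.$$
Hence $\int q\,d\Pi_\star\le\lambda_k+3d^{-c}$. Theorem 1 and Proposition 4 give the upper bound. ∎

### F.3 Proof of Corollary 1

**(a)** We use the asymptotics of Christoffel functions ([MNT91]; [Lub09, Theorem 2.1]). For an absolutely continuous measure on $[-1,1]$ whose density $w$ is positive and continuous in the interior, $k$ times the Christoffel function at an interior point $x$ tends to $\pi w(x)\sqrt{1-x^2}$. An affine change of variables gives
$$k\lambda_k\to\pi w(0)\sqrt{|b_-|\,b_+}.$$
Apply Theorem 2 and Proposition 2, and let $\eta\downarrow0$.

**(b)** Among polynomials of degree at most $k$ with $p(0)=1$, the smallest supremum norm on $[b_-,b_+]$ is $1/\cosh(kG)$. It is attained by a rescaled Chebyshev polynomial [BE95].

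Expansion in Legendre polynomials gives $\sup_{[b_-,b_+]}p^2\le Ck^2\int p^2\,d\Pi_\star$. Therefore $\log\lambda_k=-(2G+o(1))k$. The terms $d^{-c}$ in Theorem 2 are negligible on this scale. Let $\eta\downarrow0$.

**(c)** If there is an absolutely continuous part, Step 1 of Section F.2 gives $1\le\|p\|_1\le C^k\lambda_k^{1/2}$ for a minimizer $p$. So $\lambda_{\lceil(1+\eta)k_d\rceil}=d^{-o(1)}$. If the support is finite, then $\lambda_k=0$ for large $k$. Both claims follow from Theorem 2.

The final assertion follows by a diagonal argument over $\eta$. ∎

## Appendix G. Proof of Theorem 3

**Upper bound.** Let $\Omega=\gamma\sqrt{\log d}/3$, and take
$$q(x)=\Big(\frac{\sin\Omega x}{\Omega x}\Big)^2 .$$
Its measure $\rho$ is the triangular probability distribution on $[-2\Omega,2\Omega]$. Hence
$$e_\rho\le Cd^{-1/2+2/9}(\log d)^{3/2}\le d^{-1/4},\qquad\int q\,d\Pi_\star\le\frac{\pi\varphi_v(0)}\Omega .$$
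Apply Theorem 1 and Proposition 4.

**Lower bound.** Put $v'=v\varsigma^2/(v+\varsigma^2)$ and $b=(2\pi^2v'/\log d)^{1/2}$. Let $\nu$ be the probability measure on $b\mathbb Z$ with weights proportional to $\varphi_v$. Completing the square gives
$$\frac{(\nu*\varphi_{\varsigma^2})(z)}{(\Pi_\star*\varphi_{\varsigma^2})(z)}=\frac{b\sum_{l\in\mathbb Z}\varphi_{v'}\big(lb-vz/(v+\varsigma^2)\big)}{b\sum_{l\in\mathbb Z}\varphi_v(lb)} .$$
By Poisson summation, the numerator and denominator are both $1+O(e^{-2\pi^2v'/b^2})=1+O(1/d)$, uniformly in $z$.

Thus $\Pi'=\pi_0\delta_0+\pi_1\nu$ satisfies $\chi^2\le Cd^{-2}$ and $\pi_0'\ge\pi_0+cb$. Propositions 2 and 3 give $\Delta_d\ge c(\log d)^{-1/2}$. ∎
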